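# Tight Bounds for the Privacy-Utility Trade-off with Per-letter Constraints and Quantum Private Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent holds private data $X$, which may be a quantum system of dimension $d$. The useful data $Y$ is the outcome of a measurement on $X$. The agent discloses a classical variable $U$ that maximizes $I(Y;U)$, and each letter of $U$ must satisfy an $\ell_1$ leakage constraint under every prior. We characterize the optimal utility for every source and every leakage level $\epsilon>0$. If the private data is observable, a semidefinite program gives it to within $\log\max\{\epsilon,\epsilon^{-2}\}+9$ nats in every dimension, and this gap is attained up to a constant for each $\epsilon$. If the private data is hidden, a closed form gives it with a further gap of $\log\log d+O(1)$. We also obtain a quantum Strong Functional Representation Lemma. It is false at zero leakage, but holds at every positive per-letter leakage, with the Belavkin–Staszewski information in place of the mutual information. Exact single-letter rates follow for both scenarios.

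## I. Introduction

How much can be disclosed about useful data $Y$ while correlated private data $X$ stays protected? In [3], the problem is reduced to a linear program when the mechanism sees only $Y$ and no leakage is allowed. In [4], the mechanism also sees $X$, and bounds are obtained from the Functional Representation Lemma. The Strong Functional Representation Lemma (SFRL) of Li and El Gamal [5] provides a variable $U$, independent of $X$, with
$$H(Y|U)\le I(X;Y)+\log(I(X;Y)+1)+O(1).$$
In [6], the least such $H(Y|U)$ is determined to within one nat, and in [7] the optimal constant term is found.

Zamani, Oechtering and Skoglund [1], [2] require privacy for each letter of $U$ separately. They extend the SFRL to such constraints and bound the utility in two scenarios, with hidden and with observable private data. Their bounds meet in the limit of zero leakage when $X$ is a function of $Y$. They also discuss protecting a secret whose distribution is unknown.

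In this paper, we impose their per-letter $\ell_1$ constraint for every prior, and we allow the private data to be quantum. For classical data, non-zero leakage improves on a lemma that already holds at zero leakage. For quantum data it is indispensable. There are measurements for which perfect privacy forces zero utility at every blocklength, although any positive leakage permits a positive rate.

Quantum versions of the problem have mainly been studied asymptotically and with average errors. In [8], many copies of a measurement are approximately decomposed into measurements with few outcomes. In [9], nearly private bits are extracted by hashing. In [10], a quantum privacy funnel is considered. These results are expressed by von Neumann entropies. Differentially private measurements and channels are studied in [11]–[13], without the requirement that they be compatible with a prescribed measurement. We know of no earlier one-shot characterization of the trade-off considered here.

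Our contributions are as follows.

1. We determine the utility in both scenarios for every leakage level (Theorem 1). With observable private data the gap does not depend on the source, and its dependence on $\epsilon$ is exact up to 8 nats (Proposition 3).
2. We prove a quantum SFRL with a per-letter constraint (Theorem 2). One mechanism serves all states.
3. We find the exact rates (Corollary 1). With observable private data and fixed leakage, the rate is the Belavkin–Staszewski conditional entropy [14], which can be strictly below the von Neumann one. Belavkin–Staszewski quantities were recently shown to govern other tasks, under maximal distance measures [15].

The proofs use a sampling lemma whose two moving barriers come from the sparsification method of [16], in its randomized and online form for rank-one matrices [17]. The new step treats matrices of any rank, by letting a single uniform variable threshold all eigendirections. This keeps the sample unbiased and removes the dimension from the entropy cost.

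## II. System Model and Problem Formulation

Logarithms are natural, $\|\cdot\|$ is the operator norm, $\mathbb I$ is the identity, and $[t]_+=\max\{t,0\}$. A POVM is a finite family of positive semidefinite matrices that sum to $\mathbb I$. Zero elements are discarded.

The private data $X$ is a system of dimension $d$ in a state $\rho\succ0$. The useful data $Y$ is the outcome of a POVM $M=\{M_y\}$, so it has distribution $p_y=\operatorname{Tr}\rho M_y$. A *mechanism* is a POVM $\{M_{y,u}\}$ with $\sum_uM_{y,u}=M_y$. It produces $(Y,U)$ with distribution $\operatorname{Tr}\rho M_{y,u}$, and only $U$ is disclosed. We write $F_u=\sum_yM_{y,u}$.

In the first scenario, the private data is *hidden*. The agent processes $Y$ alone, so $M_{y,u}=P_{U|Y}(u|y)M_y$. In the second scenario, the private data is *observable* and every mechanism is allowed.

Let $E$ be any secret, classical or quantum, in a joint state $\omega_{EX}$ with $X$. Let $\omega_{E|u}$ be its state after $u$ is disclosed. A mechanism is *$\epsilon$-private* if
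$$\|\omega_{E|u}-\omega_E\|_1\le2\tanh(\epsilon/4)\tag{1}$$
for all $\omega_{EX}$ and all letters $u$ of positive probability. The right side covers every $\ell_1$ level in $[0,2)$. The design problems are
$$g_\epsilon(\rho,M)=\sup_{\text{hidden, }\epsilon\text{-private}}I(Y;U),\qquad h_\epsilon(\rho,M)=\sup_{\epsilon\text{-private}}I(Y;U).$$

**Proposition 1.** *A mechanism is $\epsilon$-private if and only if*
$$\lambda_{\max}(F_u)\le e^\epsilon\lambda_{\min}(F_u)\quad\text{for all }u.\tag{2}$$

*Proof.* See Appendix A. ∎

Thus the per-letter criterion, imposed for all priors, is local differential privacy of the measurement $\{F_u\}$ [11].

**Remark 1.** A classical source corresponds to $\rho=\operatorname{diag}P_X$ and $M_y=\operatorname{diag}P_{Y|X}(y|\cdot)$. Deleting the off-diagonal entries of a mechanism preserves $P_{YU}$ and (2). Mechanisms are then the kernels $P_{U|XY}$, and (1) is strong privacy criterion 2 of [1] for every prior. We do not solve the version of [1] with a single known prior.

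**Remark 2.** Criterion 1 of [1] bounds $\|P_{XU}(\cdot,u)-P_XP_U(u)\|_1$. If $U$ consists of $Y$ and an independent uniform label with $k$ values, this quantity is at most $2/k$. The criterion therefore permits utility $H(Y)$ at every positive level, and the upper bound for it in [1] needs a bound on $|\mathcal U|$ as a hypothesis. We do not use this criterion.

A *refinement* of $M$ is a POVM $B=\{B_z\}$ with a map $z\mapsto y(z)$ such that $\sum_{z:y(z)=y}B_z=M_y$. For any POVM $B$, define
$$p_z=\operatorname{Tr}\rho B_z,\qquad b_z=\frac{\|B_z\|}{p_z}\ge1,\qquad C_\epsilon(B)=\sum_zp_z[\log b_z-\epsilon]_+ .$$
Finally, let
$$\Phi_\epsilon=\inf_{B\text{ refines }M}C_\epsilon(B),\qquad \gamma(\epsilon)=\log\max\{\epsilon,\epsilon^{-2}\}.$$

**Proposition 2.** *Let $j$ range over $0,\dots,\lceil-\log\lambda_{\min}(\rho)\rceil$. The value of the semidefinite program*
$$\min\sum_{y,j}j\operatorname{Tr}\rho K_{y,j}\quad\text{s.t.}\quad\sum_jK_{y,j}=M_y,\quad0\preceq K_{y,j}\preceq e^{j+\epsilon}\operatorname{Tr}(\rho K_{y,j})\,\mathbb I$$
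*lies in $[\Phi_\epsilon,\Phi_\epsilon+1]$.*

*Proof.* A feasible point is a refinement whose cost $C_\epsilon$ is at most the objective. Conversely, take a refinement and add up the elements that share $y(z)$ and $j=\lceil[\log b_z-\epsilon]_+\rceil$. Since $b_z\le1/\lambda_{\min}(\rho)$, this gives a feasible point. Its objective is at most $C_\epsilon(B)+1$. ∎

## III. Main Results

We begin with two lemmas. The first replaces a POVM by a sparse random family of matrices.

**Lemma 1.** *Let $\{B_z\}_{z=1}^m$ be a POVM and $0<\delta<1/2$. Let $\xi$ be uniform on $(0,1)^m$, with expectation $\mathbb E_0$. There are matrices $N_z(\xi)\succeq0$, taking finitely many values, such that*
$$\mathbb E_0N_z=B_z,\qquad\mathbb E_0[\xi_zN_z]\preceq\kappa\|B_z\|B_z,\qquad\Big\|\sum_zN_z(\xi)-\mathbb I\Big\|\le2\delta\ \ \text{for all }\xi,\tag{3}$$
*where $\kappa=(1+\delta)/\delta^2$. With $\kappa=12\log(16d)/\delta^2$ instead, each $N_z$ can be chosen as a scalar multiple of $B_z$.*

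*Proof.* See Appendix B. ∎

The second lemma turns this family into a mechanism.

**Lemma 2.** *Let $B$ be a POVM with outcome $Z$, and let $\epsilon>0$. There is an $\epsilon$-private mechanism for $B$, not depending on $\rho$, such that for every $\rho$,*
$$H(Z|U)\le C_\epsilon(B)+\gamma(\epsilon)+8.$$
*There is also a hidden one that satisfies this bound with $\log\log(16d)+10$ in place of $8$.*

*Proof.* See Appendix C. ∎

### A. Lower and upper bounds on $h_\epsilon$ and $g_\epsilon$

**Theorem 1.** *For every $(\rho,M)$ and every $\epsilon>0$,*
$$0\le H(Y)-\Phi_\epsilon-h_\epsilon(\rho,M)\le\gamma(\epsilon)+8,\tag{4}$$
$$0\le H(Y)-C_\epsilon(M)-g_\epsilon(\rho,M)\le\gamma(\epsilon)+\log\log(16d)+10.\tag{5}$$

*Proof.* An $\epsilon$-private mechanism is a refinement of $M$ with $z=(y,u)$. By (2),
$$\|M_{y,u}\|\le\|F_u\|\le e^\epsilon P_U(u).$$
Hence $[\log b_{y,u}-\epsilon]_+\le-\log P_{Y|U}(y|u)$, and averaging gives $\Phi_\epsilon\le H(Y|U)$. For a hidden mechanism we have $b_{y,u}=b_y$, so the same inequality gives $C_\epsilon(M)\le H(Y|U)$. This proves both left inequalities.

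For the right side of (4), apply Lemma 2 to any refinement $B$ and put $Y=y(Z)$. This gives an $\epsilon$-private mechanism for $M$ with $H(Y|U)\le H(Z|U)$. Now take the infimum over $B$. For (5), apply the hidden version of Lemma 2 to $M$ itself. ∎

**Remark 3.** The converse uses only $\|F_u\|\le e^\epsilon P_U(u)$, which is the pointwise maximal leakage constraint [18] for the known state $\rho$. Theorem 1 therefore also holds for that weaker constraint, and for every constraint between the two.

The next result shows that the gaps are not artifacts of the proof.

**Proposition 3.** *For every $\epsilon>0$, there is a source for which the middle term of (4) is at least $\gamma(\epsilon)$. There are also classical sources, with $d$ arbitrarily large, for which the middle term of (5) is at least $\frac12e^{-\epsilon}\log\log d-2$.*

*Proof.* See Appendix D. ∎

### B. A quantum Strong Functional Representation Lemma

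Let $\Pi_{y,\lambda}$ be the spectral projection of $M_y$ for an eigenvalue $\lambda>0$. Let $(Y,\Lambda)$ have distribution $\lambda\operatorname{Tr}\rho\Pi_{y,\lambda}$, and define
$$\hat\imath=\log\frac{\Lambda}{p_Y},\qquad\hat I=\mathbb E\,\hat\imath,\qquad\hat H=H(Y)-\hat I=-\sum_y\operatorname{Tr}\rho M_y\log M_y .$$
With $\rho_y=\rho^{1/2}M_y\rho^{1/2}/p_y$, we have $\hat I=\sum_yp_y\hat D(\rho_y\|\rho)$, where $\hat D$ is the Belavkin–Staszewski relative entropy [14]. For a classical source, $\hat\imath$ is the information density, $\hat I=I(X;Y)$ and $\hat H=H(Y|X)$.

**Lemma 3.** *Every refinement $B$ of $M$ satisfies*
$$C_\epsilon(B)\ge\max\big\{\hat I-\epsilon,\ \mathbb E[\hat\imath-\epsilon]_+-\log2\big\}.$$
*There is a refinement $B^*$, not depending on $\rho$, such that*
$$C_0(B^*)\le\hat I+\log(\hat I+1)+2,\qquad C_\epsilon(B^*)\le\mathbb E[\hat\imath-\epsilon]_++\log(\hat I+1)+3.$$

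*Proof.* See Appendix E. ∎

**Theorem 2.** *For every POVM $M$ and $0<\epsilon\le1$, there is an $\epsilon$-private mechanism such that, for all $\rho$ simultaneously,*
$$H(Y|U)\le\hat I+\log(\hat I+1)+2\log\frac1\epsilon+10.\tag{6}$$
*Every $\epsilon$-private mechanism has $H(Y|U)\ge\hat I-\epsilon$. Furthermore, for all $\epsilon>0$,*
$$-\log2\le H(Y)-\mathbb E[\hat\imath-\epsilon]_+-h_\epsilon(\rho,M)\le\log(\hat I+1)+\gamma(\epsilon)+11.\tag{7}$$

*Proof.* Apply Lemma 2 to $B^*$. The upper bounds in Lemma 3, together with $C_\epsilon\le C_0$, give (6) and the right side of (7). The remaining claims follow from $H(Y|U)\ge\Phi_\epsilon$ and the lower bound in Lemma 3. ∎

**Remark 4.** The classical SFRL also states that $H(Y|X,U)=0$. Its analogue is that each conditional POVM $\{F_u^{-1/2}M_{y,u}F_u^{-1/2}\}_y$ is extremal [19]. To arrange this, write each conditional POVM as a finite mixture of extremal ones and append the index to $U$. The new effects are multiples of $F_u$, so (2) and (6) still hold.

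We next consider $n$ independent copies. Privacy is still required for all states of the $n$ systems, including entangled ones. Let $\check H=-\sum_yp_y\log\|M_y\|$.

**Corollary 1.** *Let $\epsilon_n>0$ satisfy $\epsilon_n/n\to\ell<\infty$ and $\log\epsilon_n=o(n)$. Then*
$$\frac1nh_{\epsilon_n}(\rho^{\otimes n},M^{\otimes n})\to\min\{H(Y),\hat H+\ell\},$$
$$\frac1ng_{\epsilon_n}(\rho^{\otimes n},M^{\otimes n})\to\min\{H(Y),\check H+\ell\}.$$
*For fixed $\epsilon>0$, the two utilities are $n\hat H+O(\log n)$ and $n\check H+O(\log n)$. Their rates agree if and only if every $M_y$ is a multiple of a projection.*

*Proof.* For $n$ copies, $\hat\imath$ and $\log b_Y$ are sums of $n$ bounded i.i.d. terms, with means $H(Y)-\hat H$ and $H(Y)-\check H$. The limits follow from (5), (7) and the law of large numbers.

For fixed $\epsilon$, use (6) at level $\min\{\epsilon,1\}$, its converse, and (5) with $C_0-\epsilon\le C_\epsilon\le C_0$. Finally,
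$$\hat H-\check H=\mathbb E\log\frac{\|M_Y\|}{\Lambda}.$$
Since $\rho\succ0$, this vanishes exactly when each $M_y$ has only one non-zero eigenvalue. ∎

Zero leakage becomes possible if the detector sometimes fails. Let $M^\eta$ have the elements $\eta M_y$ and a failure element $(1-\eta)\mathbb I$. Its Belavkin–Staszewski information is $\eta\hat I$.

**Corollary 2.** *Let $\eta=e^{-\epsilon}$ with $0<\epsilon\le1$. Then $M^\eta$, with outcome $Y'$, has a $0$-private mechanism such that, for all $\rho$,*
$$H(Y'|U)\le\eta\hat I+\log(\hat I+1)+2\log\frac1\epsilon+11.$$

*Proof.* Take the mechanism in (6) and put $\pi_u=\operatorname{Tr}F_u/d$. Assign $\eta M_{y,u}$ to $(y,u)$, and assign $\pi_u\mathbb I-\eta F_u$ to failure with letter $u$. The latter matrix is positive semidefinite by (2). The two marginals are $M^\eta$ and $\{\pi_u\mathbb I\}$. Conditioning on whether the detector failed gives $H(Y'|U)\le\log2+\eta H(Y|U)$. ∎

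### C. Special case: rank-one measurements

Suppose that every $M_y$ has rank one. Then $0\preceq M_{y,u}\preceq M_y$ forces $M_{y,u}$ to be a multiple of $M_y$. Hence
$$g_\epsilon=h_\epsilon,\qquad\Phi_\epsilon=C_\epsilon(M),$$
and both scenarios obey the dimension-free bound (4) with a closed form.

**Proposition 4.** *If the $M_y$ have rank one and are linearly independent as matrices, then $h_0(\rho^{\otimes n},M^{\otimes n})=0$ for all $n$.*

*Proof.* At zero leakage, (2) reads
$$\sum_yP_{U|Y}(u|y)M_y=P_U(u)\mathbb I=P_U(u)\sum_yM_y.$$
Linear independence gives $P_{U|Y}=P_U$. Both hypotheses pass to tensor powers. ∎

This is the known extremality of such POVMs [19]. It shows that Theorem 2 has no zero-leakage version for general measurements. We do not characterize $h_0$ in general.

### D. Example

Let $X$ be a qubit. Let $v_1,\dots,v_4$ be unit vectors forming a regular tetrahedron, let $\sigma$ be the vector of Pauli matrices, and put
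$$M_y=\tfrac14(\mathbb I+t\,v_y\cdot\sigma),\qquad0<t\le1.$$
The eigenvalues of $M_y$ are $(1\pm t)/4$, and $\sum_yv_y=0$. For every $\rho$, we obtain
$$\hat H=\log2+H_b\Big(\frac{1+t}2\Big),\qquad\check H=\log\frac4{1+t},$$
where $H_b$ is the binary entropy. At $t=1/2$ and any fixed $\epsilon>0$, access to the private data raises the rate from $0.98$ to $1.26$ nats.

Next, let $t=1$ and let $\rho$ have eigenvalues $0.95$ and $0.05$. Since $\sum_yp_y^2\le1/3$, we have $H(Y)\ge\log3$. Three different rates appear.

- Under perfect privacy, the rate is $0$ by Proposition 4.
- Under (1) with any fixed $\epsilon>0$, the rate is $\log2\approx0.69$.
- If only the average trace distance to a purification of $\rho^{\otimes n}$ has to vanish, hashing [9] achieves the von Neumann conditional entropy $H(Y)-H_b(0.05)\ge0.9$.

For classical observable data, all three requirements give the same rate $H(Y|X)$.

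## Appendix A: Proof of Proposition 1

Write $F_u=\sum_xf_x|x\rangle\langle x|$, with smallest eigenvalue $a$ and largest eigenvalue $b$. Put
$$\omega_x=\langle x|\omega_{EX}|x\rangle,\qquad P(x)=\operatorname{Tr}\omega_x,\qquad\bar f=\sum_xP(x)f_x.$$
Then $\omega_{E|u}-\omega_E=\sum_x(f_x/\bar f-1)\omega_x$. If $a=b$, this is zero. Otherwise, the triangle inequality and convexity give
$$\|\omega_{E|u}-\omega_E\|_1\le\sum_xP(x)\Big|\frac{f_x}{\bar f}-1\Big|\le\frac{2(b-\bar f)(\bar f-a)}{(b-a)\bar f}.$$
Both steps are equalities when $E$ is a copy of $x$ and $P$ is supported on the two extreme eigenvalues. The supremum of the right side over $\bar f$ is
$$2\,\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}=2\tanh\Big(\frac14\log\frac ba\Big),$$
which is read as $2$ when $a=0$. ∎

## Appendix B: Proof of Lemma 1

For $s\in(0,1)$, let $\varphi_s(t)=1/t$ if $t>s$, and $\varphi_s(t)=0$ otherwise. For $t\in[0,1]$,
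$$\int_0^1\varphi_s(t)\,ds=\mathbf 1\{t>0\},\qquad\int_0^1s\,\varphi_s(t)\,ds=\frac t2.\tag{8}$$
We process $z=1,\dots,m$ in order. At step $z$ we choose a matrix $0\preceq T_z\preceq\mathbb I$ that depends only on $\xi_1,\dots,\xi_{z-1}$ and whose range contains that of $B_z$. We then set
$$N_z=B_z^{1/2}\varphi_{\xi_z}(T_z)B_z^{1/2},\qquad\Delta_z=N_z-B_z.$$
Let $\mathbb E_z$ denote the average over $\xi_z$ alone. By (8),
$$\mathbb E_z\Delta_z=0,\qquad\mathbb E_z[\xi_zN_z]=\tfrac12B_z^{1/2}T_zB_z^{1/2}.$$
It therefore suffices to ensure that
$$\mathbb E_0T_z\preceq2\kappa\|B_z\|\,\mathbb I,\qquad\Big\|\sum_z\Delta_z\Big\|\le2\delta.\tag{9}$$
In both constructions below, each step has finitely many possible results, so the $N_z$ take finitely many values.

**General case.** Let $c=1+1/\delta$ and $R_0=L_0=\delta\mathbb I$. Suppose that $R=R_{z-1}$ and $L=L_{z-1}$ are positive definite. Write $B=B_z$ and $\Delta=\Delta_z$, and define
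$$S=R^{-1}+L^{-1},\qquad\Gamma=B^{1/2}SB^{1/2},\qquad T_z=\min\{c\Gamma,1\},$$
$$R_z=R+\delta B-\Delta,\qquad L_z=L+\delta B+\Delta.$$
The minimum is applied to the eigenvalues. Since $S\succ0$, the matrices $B$, $\Gamma$ and $T_z$ have the same range. Let $\Pi$ be the projection onto it. Then $\Delta=B^{1/2}DB^{1/2}$, where $D=\varphi_{\xi_z}(T_z)-\Pi$ is a function of $\Gamma$.

Consider an eigenvector of $\Gamma$ with eigenvalue $x$. If $x=0$ or $cx\ge1$, then $D$ vanishes on it. Otherwise, $D$ acts as $1/(cx)-1$ with probability $cx$, and as $-1$ with the remaining probability. In all cases,
$$\|D\Gamma\|\le\frac1c,\qquad\mathbb E_z[D\Gamma D]\preceq\frac1c\,\mathbb I.$$
The Hermitian matrix $S^{1/2}\Delta S^{1/2}$ has the same non-zero eigenvalues as $D\Gamma$. It follows that
$$\pm\Delta\preceq\frac1cS^{-1},\qquad\mathbb E_z[\Delta S\Delta]\preceq\frac1cB.\tag{10}$$
Since $S^{-1}\preceq R$, we get $R_z\succeq(1-1/c)R\succ0$. Using $1/(c-1)=\delta$, this gives
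$$R_z^{-1}\preceq c\delta\,S.\tag{11}$$

Put $G=(R+\delta B)^{-1}$. Whenever $G^{-1}-A$ is invertible, we have the resolvent identity
$$(G^{-1}-A)^{-1}=G+GAG+GA(G^{-1}-A)^{-1}AG.$$
Taking $A=\Delta$ and using $\mathbb E_z\Delta=0$, (10) and (11), we obtain
$$\mathbb E_zR_z^{-1}\preceq G+\delta\,GBG.$$
Taking $A=\delta B$ and dropping the last term, which is positive semidefinite, we obtain
$$R^{-1}\succeq G+\delta\,GBG.$$
Hence $\mathbb E_zR_z^{-1}\preceq R_{z-1}^{-1}$. The same argument with $-\Delta$ gives $L_z\succ0$ and $\mathbb E_zL_z^{-1}\preceq L_{z-1}^{-1}$.

By induction, $\mathbb E_0S\preceq(2/\delta)\mathbb I$ at every step. Therefore
$$\mathbb E_0T_z\preceq c\,\mathbb E_0\Gamma\preceq\frac{2c}\delta B_z=2\kappa B_z.$$
Finally, both $R_m=2\delta\mathbb I-\sum_z\Delta_z$ and $L_m=2\delta\mathbb I+\sum_z\Delta_z$ are positive definite. This proves (9).

**Scalar case.** We use the matrix Freedman inequality [20, Theorem 1.2], applied with both signs. Suppose that a Hermitian $d\times d$ martingale starts at zero, has increments of norm at most $r$, and has predictable quadratic variation at most $v\mathbb I$. Then its norm ever reaches $a$ with probability at most
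$$2d\exp\Big(-\frac{a^2/2}{v+ra/3}\Big).$$

Divide the steps into stages $j=0,1,\dots$, and let $K_j=4^j\kappa$ and $\delta_j=2^{-j-1}\delta$. During stage $j$, use
$$T_z=\min\{1,K_j\|B_z\|\}\,\mathbb I.$$
The next stage starts as soon as the sum of the $\Delta_z$ within stage $j$ has norm at least $\delta_j$.

Within stage $j$, we have $\|\Delta_z\|\le1/K_j$ and $\mathbb E_z\Delta_z^2\preceq B_z/K_j$. Conditioned on the past at the start of this stage, the probability of reaching the next one is therefore at most
$$2d\,e^{-K_j\delta_j^2/3}=\frac18.$$
The final stage $J$ thus satisfies $\mathbb E_04^J\le\sum_j4^j8^{-j}=2$, which gives the first part of (9). For the second part,
$$\Big\|\sum_z\Delta_z\Big\|\le\sum_j\Big(\delta_j+\frac1{K_j}\Big)=\delta+\frac4{3\kappa}\le2\delta.\qquad∎$$

## Appendix C: Proof of Lemma 2

**Construction.** Let $\epsilon_0=\min\{\epsilon,1\}$, $\epsilon_1=\epsilon-\epsilon_0$ and $2\delta=\tanh(\epsilon_0/2)$. Then
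$$\frac{1+2\delta}{1-2\delta}=e^{\epsilon_0},\qquad0.231\,\epsilon_0\le\delta\le0.232.$$
Take $N_z$ from Lemma 1. We spend the remaining leakage $\epsilon_1$ on randomized response applied to a hash, as in local hashing [21].

Let $k=\lceil(e^{\epsilon_1}-1)/\epsilon_1\rceil$, with $k=1$ if $\epsilon_1=0$. For $v,j\in\{1,\dots,k\}$, define
$$\nu=1+\frac{e^{\epsilon_1}-1}k,\qquad r(v|j)=\frac{e^{\epsilon_1\mathbf 1\{v=j\}}}\nu.$$
The average of $r$ over either argument is $1$.

Under a reference measure, let $\xi$, a function $f:\{1,\dots,m\}\to\{1,\dots,k\}$ and a symbol $v$ be independent and uniform. Consider the measurement with outcome $(Z,\xi,f,V)$ and operator density
$$r(v|f(z))\,N_z(\xi).$$
By (3), its $Z$-marginal is $B$. The sum of the density over $z$ lies between $(1-2\delta)\mathbb I/\nu$ and $e^{\epsilon_1}(1+2\delta)\mathbb I/\nu$.

Disclose $U=((N_z(\xi))_z,f,V)$, which takes finitely many values. The bounds just stated give (2). In the scalar case of Lemma 1, the mechanism is hidden. The posterior of $Z$ given $(\xi,f,V)$ depends only on $U$, so $H(Z|U)=H(Z|\xi,f,V)$.

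**Entropy bound.** Let $\mathbb E$ denote expectation under the actual distribution for the state $\rho$. The pair $(Z,\xi)$ has density $\operatorname{Tr}\rho N_z(\xi)$, so $\xi$ has density at most $1+2\delta$. Define
$$a_z=\kappa\|B_z\|,\qquad w_z=\frac{p_z}{a_z}e^{-\xi_z/a_z}=\frac{e^{-\xi_z/a_z}}{\kappa b_z},\qquad W=\sum_zw_z.$$
Since $\mathbb E_0w_z\le p_z$, we have $\mathbb EW\le1+2\delta$. By (3),
$$\mathbb E\frac{\xi_Z}{a_Z}=\sum_z\frac{\operatorname{Tr}\rho\,\mathbb E_0[\xi_zN_z]}{a_z}\le\sum_zp_z=1.$$

We bound the conditional entropy by the cross entropy with the distribution proportional to $w_z\,r(V|f(z))$. Put $\bar r=r(V|f(Z))$. Given $(Z,\xi,f(Z),V)$, the values $f(z)$ for $z\ne Z$ are uniform. Jensen's inequality therefore yields
$$H(Z|U)\le\mathbb E\log\Big(1+\frac{\sum_{z\ne Z}w_z\,r(V|f(z))}{w_Z\bar r}\Big)\le\mathbb E\log\Big(1+\frac W{w_Z\bar r}\Big).$$
Next,
$$\frac1{w_Z\bar r}\le\kappa\cdot e^{\xi_Z/a_Z}\cdot\max\{1,b_Ze^{-\epsilon}\}\cdot\frac{e^\epsilon}{\bar r},$$
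and each of the four factors is at least $1$. Hence
$$H(Z|U)\le\log(2+2\delta)+\log\kappa+1+C_\epsilon(B)+\epsilon_0+(\epsilon_1-\mathbb E\log\bar r).$$

The choice of $k$ gives $\nu\le1+\epsilon_1$ and $\epsilon_1(k-1)\le e^{\epsilon_1}$. Therefore
$$\epsilon_1-\mathbb E\log\bar r=\log\nu+\frac{\epsilon_1(k-1)}{k-1+e^{\epsilon_1}}\le\log(1+\epsilon_1)+1.$$
Note that $\gamma(\epsilon)=2\log(1/\epsilon_0)+\log(1+\epsilon_1)$ and $\log(2+2\delta)<1$. We conclude that
$$H(Z|U)\le C_\epsilon(B)+\gamma(\epsilon)+4+\log(\kappa\epsilon_0^2).$$
In the general case, $\kappa\epsilon_0^2\le24<e^4$. In the scalar case, $\kappa\epsilon_0^2\le225\log(16d)<e^6\log(16d)$. ∎

## Appendix D: Proof of Proposition 3

Throughout, $\rho=\mathbb I/d$, and $Q$ denotes the posterior of $Y$ given a letter $u$.

**Case $\epsilon\le1$.** Choose a prime $q$ with $d=q+1\ge3/\epsilon^2$, and let $m=q^2+q+1$. By Singer's theorem [22], there is a set $\mathcal D\subset\mathbb Z_m$ of size $d$ such that every non-zero residue is a difference of two elements of $\mathcal D$ in exactly one way. For $y\in\mathbb Z_m$, let
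$$\psi_y=d^{-1/2}\big(e^{2\pi iys/m}\big)_{s\in\mathcal D},\qquad M_y=\frac dm\psi_y\psi_y^*.$$
This is a rank-one POVM with $b_y=d$, so $\Phi_\epsilon\le\log d$. Moreover, $|\psi_y^*\psi_{y'}|^2=q/d^2$ for $y\ne y'$.

Every mechanism for $M$ is hidden, and $\tau=F_u/\operatorname{Tr}F_u=\sum_yQ(y)\psi_y\psi_y^*$. Let $a$ and $b$ be the extreme eigenvalues of $\tau$. Taking the trace of $(\tau-a\mathbb I)(b\mathbb I-\tau)\succeq0$ and using (2) gives
$$\operatorname{Tr}\tau^2\le a+b-dab\le\frac{(a+b)^2}{4abd}\le\frac{1+\sinh^2(\epsilon/2)}d.$$
On the other hand,
$$\operatorname{Tr}\tau^2=\frac q{d^2}+\Big(1-\frac q{d^2}\Big)\sum_yQ(y)^2.$$
Since $q/d^2\le1/4$ and $\sinh^2(\epsilon/2)\le0.28\,\epsilon^2$, we obtain
$$\sum_yQ(y)^2\le\frac4{3d}\Big(0.28\,\epsilon^2+\frac1d\Big)\le\frac{\epsilon^2}d.$$
Thus $H(Q)\ge-\log\sum_yQ(y)^2\ge\log d+2\log(1/\epsilon)\ge\Phi_\epsilon+\gamma(\epsilon)$.

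**Case $\epsilon>1$.** Let $Y=X$ be classical and uniform, with $d\ge e^\epsilon$. Then $H(Y)-\Phi_\epsilon=\epsilon$. By (2), the function $L(y)=d\,Q(y)$ takes values in an interval $[a,ae^\epsilon]$, and its average over $y$ is $1$. Convexity gives
$$L\log(L/a)\le\beta(L-a),\qquad\beta=\frac\epsilon{1-e^{-\epsilon}}\in[\epsilon,\epsilon+1].$$
Averaging over $y$, we obtain
$$\log d-H(Q)\le\log a+\beta(1-a)\le\beta-1-\log\beta\le\epsilon-\log\epsilon.$$
Hence $h_\epsilon\le\epsilon-\gamma(\epsilon)$.

**Hidden private data.** Let $m$ be even, let $X$ be a uniform subset of $\{1,\dots,m\}$ of size $m/2$, and let $Y$ be a uniform element of $X$. Then $d\le2^m$ and $b_y=2$, so $C_\epsilon(M)\le\log2$.

For a hidden mechanism, $P_{U|X}(u|x)$ is proportional to $\sum_{y\in x}Q(y)$, and the average of this sum over $x$ is $1/2$. By (2), every set of size $m/2$ has $Q$-mass at least $e^{-\epsilon}/2$. Apply this to the $m/2$ least likely symbols, each of which has probability at most $2/m$. We get
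$$H(Q)\ge\tfrac12e^{-\epsilon}\log\frac m2\ge\tfrac12e^{-\epsilon}\log\log d-1.$$
Subtracting $C_\epsilon(M)$ proves the claim. ∎

## Appendix E: Proof of Lemma 3

**Lower bound.** We follow the usual convexity argument for maximal divergences [23]. For $s>0$, the function
$$\phi_s(t)=t\log(1+t/s)=\int_s^\infty\frac{t^2}{x(x+t)}\,dx$$
is operator convex on $[0,\infty)$, because $t^2/(x+t)=t-x+x^2/(x+t)$. The matrix $M_y/p_y$ is the convex combination of the matrices $B_z/p_z$ with $y(z)=y$, with weights $p_z/p_y$. Therefore
$$\mathbb E\log\Big(1+\frac{e^{\hat\imath}}s\Big)=\sum_yp_y\operatorname{Tr}\rho\,\phi_s\Big(\frac{M_y}{p_y}\Big)\le\sum_zp_z\operatorname{Tr}\rho\,\phi_s\Big(\frac{B_z}{p_z}\Big)\le\sum_zp_z\log\Big(1+\frac{b_z}s\Big).$$
Taking $s=e^\epsilon$ gives $\mathbb E[\hat\imath-\epsilon]_+\le C_\epsilon(B)+\log2$. Adding $\log s$ to both sides and letting $s\to0$ gives $\hat I\le C_0(B)\le C_\epsilon(B)+\epsilon$.

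**Upper bound.** This part adapts the classical layer argument of [5]–[7]. Let $\Pi_y(t)$ be the projection onto the eigenvectors of $M_y$ with eigenvalue greater than $t$. Then $M_y=\int_0^\infty\Pi_y(t)\,dt$. Split this integral at the eigenvalues of $M_y$, and let $B^*$ consist of the resulting pieces. Each piece is a multiple of a projection.

Put $w_y(t)=\operatorname{Tr}\rho\Pi_y(t)$. Given $(Y,\Lambda)$, let $\Theta$ be uniform on $(0,\Lambda)$. Then $(Y,\Theta)$ has density $w_y(t)$, and
$$C_\epsilon(B^*)=\mathbb E[-\log w_Y(\Theta)-\epsilon]_+.$$

Let $\Theta'=\Theta/p_Y$. Given $Y=y$, it has density $t\mapsto w_y(p_yt)$. Also, $\mathbb E\log\Theta'=\hat I-1$. We have
$$\mathbb Ee^{-\hat\imath}=\sum_yp_y\operatorname{Tr}\rho\Pi_y(0)\le1,$$
so Jensen's inequality gives $\hat I\ge0$ and
$$\mathbb E\log(1+\Theta')\le\hat I+\mathbb E\log\big(e^{-\hat\imath}+\tfrac12\big)\le\hat I+\log\tfrac32.$$
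The quantity $C_0(B^*)$ is the conditional differential entropy of $\Theta'$ given $Y$. We bound it by the cross entropy with the density $\alpha(1+t)^{-1-\alpha}$, where $\alpha=1/(\hat I+1)$:
$$C_0(B^*)\le(1+\alpha)\big(\hat I+\log\tfrac32\big)-\log\alpha\le\hat I+\log(\hat I+1)+2.$$

Finally, $t\,\Pi_y(t)\preceq M_y$ implies that $\Xi=-\log(\Theta'w_Y(\Theta))$ is non-negative. Since $\log\Theta'\le\hat\imath$,
$$[-\log w_Y(\Theta)-\epsilon]_+\le[\hat\imath-\epsilon]_++\Xi.$$
Taking expectations completes the proof, because
$$\mathbb E\,\Xi=C_0(B^*)-\hat I+1\le\log(\hat I+1)+3.\qquad∎$$

## References

[1] A. Zamani, T. J. Oechtering, and M. Skoglund, "Bounds for privacy-utility trade-off with per-letter privacy constraints and non-zero leakage," arXiv:2205.04881, 2022.

[2] A. Zamani, T. J. Oechtering, and M. Skoglund, "On the privacy-utility trade-off with and without direct access to the private data," *IEEE Trans. Inf. Theory*, vol. 70, no. 3, 2024.

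[3] B. Rassouli and D. Gündüz, "On perfect privacy," *IEEE J. Sel. Areas Inf. Theory*, vol. 2, no. 1, 2021.

[4] Y. Y. Shkel, R. S. Blum, and H. V. Poor, "Secrecy by design with applications to privacy and compression," *IEEE Trans. Inf. Theory*, vol. 67, no. 2, 2021.

[5] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, no. 11, 2018.

[6] G. Flamich, S. Hill, F. Alajaji, and T. Linder, "Functional information, optimal channel simulation and lossy source coding," arXiv:2611.20279, 2026.

[7] C. T. Li, "The optimal constant for one-shot channel simulation and strong functional representation lemma," arXiv:2611.13397, 2026.

[8] A. Winter, "'Extrinsic' and 'intrinsic' data in quantum measurements: Asymptotic convex decomposition of positive operator valued measures," *Commun. Math. Phys.*, vol. 244, 2004.

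[9] R. Renner and R. König, "Universally composable privacy amplification against quantum adversaries," in *Proc. TCC*, 2005.

[10] N. Datta, C. Hirche, and A. Winter, "Convexity and operational interpretation of the quantum information bottleneck function," in *Proc. IEEE ISIT*, 2019.

[11] S. Aaronson and G. N. Rothblum, "Gentle measurement of quantum states and differential privacy," in *Proc. ACM STOC*, 2019.

[12] T. Nuradha, S. Bhalerao, and F. Leditzky, "Privacy-utility tradeoffs with quantum local differential privacy," arXiv:2602.10510, 2026.

[13] Y. Yoshida, "Optimal quantum locally differentially private mechanisms in the high-privacy regime," arXiv:2605.27278, 2026.

[14] V. P. Belavkin and P. Staszewski, "C\*-algebraic generalization of relative entropy and entropy," *Ann. Inst. H. Poincaré A*, vol. 37, 1982.

[15] B. Regula, L. Lami, M. Berta, and M. Tomamichel, "Quantum information processing under maximal distance measures," arXiv:2610.06842, 2026.

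[16] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, no. 6, 2012.

[17] M. B. Cohen, C. Musco, and J. Pachocki, "Online row sampling," arXiv:1604.05448, 2016, Section 4.

[18] S. Saeidian, G. Cervia, T. J. Oechtering, and M. Skoglund, "Pointwise maximal leakage," *IEEE Trans. Inf. Theory*, vol. 69, no. 12, 2023.

[19] G. M. D'Ariano, P. Lo Presti, and P. Perinotti, "Classical randomness in quantum measurements," *J. Phys. A*, vol. 38, 2005.

[20] J. A. Tropp, "Freedman's inequality for matrix martingales," *Electron. Commun. Probab.*, vol. 16, 2011.

[21] T. Wang, J. Blocki, N. Li, and S. Jha, "Locally differentially private protocols for frequency estimation," in *Proc. USENIX Security*, 2017.

[22] J. Singer, "A theorem in finite projective geometry and some applications to number theory," *Trans. Amer. Math. Soc.*, vol. 43, 1938.

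[23] K. Matsumoto, "A new quantum version of $f$-divergence," arXiv:1311.4722, 2013.
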